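# Which measurement is the "after"? The exact timing bias of before-and-after AI surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Before-and-after AI surrogates estimate a treatment effect by comparing each patient's predicted risk at two times. The theory fixes both times, but an analysis of health records must use the visits that occurred, for example the latest one in a window. We ask which apparent effects this choice can create for an inert treatment when the AI model is perfect, and we give a complete answer. Given the distributions of risk at the two ends of the window, the possible distribution functions of the after score are exactly those lying between two explicit curves. Patients who return because of their past health can produce every distribution that an adversary with foresight could produce. We also find the exact range of the bias in terms of the incidence $\pi$, the number of visits $m$, and the AUROC $\delta$ that the model gains across the window. Its magnitude is at most $\sqrt{2\pi(1-\pi)\delta\,(m-1)/(m+1)}$, and the constant is optimal. These results yield the smallest AUROC gain that can explain away an observed change, and a confidence interval that needs no model of the visits.

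## 1 Introduction

An AI model that predicts heart failure from an electrocardiogram (ECG) could reveal a drug's cardiac effects years before they become clinical events. Dean et al. (2026) formalize this idea. A model trained on untreated patients scores one ECG taken before treatment and one taken after, and both scores predict the outcome at the same future date. Under their assumptions, the mean difference identifies the average treatment effect on the treated (ATT) without any treated outcomes.

Their theory uses a fixed interval between the ECGs. Routine care supplies no such schedule, so their cardio-oncology study uses each patient's latest ECG within three years of treatment. Whether an ECG is the latest depends on what happens next. A patient who deteriorates returns, and the reassuring ECG is replaced. A patient who improves stays home, and the improvement goes unrecorded.

It is well known that informative visits can bias longitudinal analyses (Lin et al., 2004; Pullenayegum and Lim, 2016). Two features of the before-and-after design let us say exactly how much. First, successive predictions of one outcome form a martingale. Second, the movement of this martingale is tied to a diagnostic that Dean et al. already report: the gain in area under the ROC curve (AUROC) from seeing a later ECG.

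Our paper characterizes all before-and-after distributions that timing alone can produce, and then computes the worst-case bias at a given AUROC gain. The answer scales with the square root of the gain. At 10% incidence, a gain of 0.013 permits a spurious risk increase of 2.8 percentage points with only two visits.

## 2 Problem Setup

### 2.1 Mathematical Notation

All probabilities refer to the treated population. The outcome $Y\in\{0,1\}$ is determined at time $t^{end}$ and has incidence $\pi\in(0,1)$. The after measurement is taken in a window $[0,T]$ that ends before $t^{end}$. Let $X^t$ be the measurement that would be obtained at time $t$, and let $\mu$ be the time-aware model of Dean et al. The *score* is
$$M_t=\mu(X^t,\,t^{end}-t).$$
A right-continuous, complete filtration $(\mathcal F_t)$ describes the patient's history. The patient is measured at a random set of visit times $V\subseteq[0,T]$, and $L=\max V$ is the latest visit.

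Write $F_t$ for the distribution function of $M_t$, and $F$ for that of $M_L$. We identify laws on $[0,1]$ with their distribution functions. The *potential* of $F_t$ is
$$P_t(z)=\int_0^zF_t(x)\,dx=\mathbb E(z-M_t)_+ .$$
Integrals without limits are over $[0,1]$. The *AUROC gain*, with ties counted as one half, is
$$\delta=\mathrm{AUROC}(M_T)-\mathrm{AUROC}(M_0).$$

### 2.2 Effect Estimation from the Latest Visit

For $n$ independent and identically distributed patients, we observe a before score $S^{pre}$ from a scheduled baseline measurement and the after score $S^{post}=M_L$. The label-free estimator is
$$\widehat{\mathrm{ATT}}=\bar S^{post}-\bar S^{pre}.$$
For an active treatment, the window opens once the measurement captures the treatment's effect. For an inert treatment it may open at baseline, so that $S^{pre}=M_0$. In that case $F_0$ and $F$ are the before and after distributions that the analyst sees.

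## 3 What Visit Timing Alone Can Produce

**Proposition 1.** Let $F_0,F,F_T$ be laws on $[0,1]$, where $F_0$ and $F_T$ have mean $\pi$. With Assumptions 1–2 as stated below, the following are equivalent.

(a) Some score satisfying Assumption 1 has $M_0\sim F_0$ and $M_T\sim F_T$, and has law $F$ at some random time in $[0,T]$. This time may depend on the entire future.

(b) Some continuous score and some visit set satisfying Assumptions 1–2 have $M_0\sim F_0$, $M_T\sim F_T$ and $M_L\sim F$.

(c) For all $y,z\in[0,1]$,
$$P_0(y)+F(y)(z-y)\le P_T(z).\tag{1}$$

If $F$ is supported on $m$ points, then at most $m$ visits are needed in (b).

The proofs for this section are in Appendix B.

### Assumption on the Score

To isolate timing, we grant that the surrogate is valid at every fixed time.

**Assumption 1** (Valid Score). The score is right-continuous with left limits, and $M_t=\mathbb P(Y=1\mid\mathcal F_t)$ for $t\in[0,T]$. The mean of $S^{pre}$ is the incidence that would have occurred without treatment.

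This is what the assumptions of Dean et al. give for a perfect model, when their Markov sufficiency condition is read as applying to the whole history. It makes $M$ a martingale with mean $\pi$. The bias of $\widehat{\mathrm{ATT}}$ is then
$$b=\mathbb E M_L-\pi .$$
Conversely, every $[0,1]$-valued martingale with such paths is a valid score for an inert treatment. Take $X^t=M_t$, draw $Y$ as Bernoulli$(M_T)$ given $\mathcal F_T$, and give the training population the same law.

For a valid score, $\pi$ and the ROC curve at time $t$ determine $F_t$. The AUROC gain satisfies
$$2\pi(1-\pi)\delta=\int F_T(1-F_T)-\int F_0(1-F_0)=\int (F_0^2-F_T^2).\tag{2}$$

### Assumption on the Visits

**Assumption 2** (Non-anticipating Visits). The set $V$ is nonempty and compact, and $\{V\cap[s,t]\ne\emptyset\}\in\mathcal F_t$ for all $s\le t$.

Visits may depend on the patient's past in any way. The first visit is then a stopping time, but the latest visit need not be.

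### Interpretation

Setting $z=y$ in (1) gives the usual convex order $P_0\le P_T$. The remaining inequalities say that $F$ lies in a band:
$$\sup_{z<y}\frac{P_0(y)-P_T(z)}{y-z}\ \le\ F(y)\ \le\ \inf_{z>y}\frac{P_T(z)-P_0(y)}{z-y}.\tag{3}$$
The edges are Hobson's (1998) bounds on the laws of the maximum and minimum of $M$, so necessity is known. Our contribution is the converse. Every distribution function in the band occurs, including those that follow one edge at some risk levels and the opposite edge at others. Moreover, each occurs without foresight.

By comparison, the laws attainable at stopping times are those with potential between $P_0$ and $P_T$ (Strassen, 1965), and they all have mean $\pi$. Using the latest visit replaces this interval in convex order by an interval in stochastic order.

Proposition 1 also tells us when an observed change is too large to attribute to timing.

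**Proposition 2.** Given a before law $F_0$ with mean $\pi$ and an after law $F$, define
$$R(z)=\sup_{y\in[0,1]}\{P_0(y)+F(y)(z-y)\}.$$
An inert treatment can produce these laws under Assumptions 1–2 if and only if $R(0)=0$ and $R(1)=1-\pi$. In that case, the smallest AUROC gain with which it can do so is
$$\delta^*=\frac{\int\{F_0^2-(R')^2\}}{2\pi(1-\pi)},\qquad\text{and}\qquad \delta^*\ \ge\ \frac{\int(F-F_0)^2}{2\pi(1-\pi)}.\tag{4}$$

Neither expression involves outcomes or visit records. If $\delta^*$ exceeds the gain that these patients would show without treatment, no pattern of visits explains the change.

## 4 Estimation and Inference of Treatment Effects

We now fix only the incidence, a bound on the AUROC gain, and a bound $m$ on the number of visits. For $2\le m<\infty$, let
$$g_m(x)=m-1-mx^{1/(m-1)},\qquad \kappa_m=\frac{m-1}{m+1}.$$
For unrestricted visits, let $g_\infty(x)=-1-\log x$ and $\kappa_\infty=1$. Writing $\gamma=2\pi(1-\pi)\delta$, define
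$$B_m(\pi,\delta)=\max\Big\{\int g_mh\ :\ 0\le h\le1,\ \int h=\pi,\ \int(h-\pi)^2\le\gamma\Big\}.\tag{5}$$

**Proposition 3.** Consider all scores and visit sets satisfying Assumptions 1–2 with incidence $\pi$, AUROC gain at most $\delta$, and at most $m$ visits. The set of possible biases is exactly $[-B_m(1-\pi,\delta),\,B_m(\pi,\delta)]$. In particular,
$$|b|\ \le\ \sqrt{2\kappa_m\,\pi(1-\pi)\,\delta}.\tag{6}$$
For finite $m$, a positive bias attains (6) whenever
$$\sqrt{\gamma/\kappa_m}\le\min\{\pi,\ (1-\pi)/(m-1)\}.$$
For finite $m$ and any prescribed $\mathrm{AUROC}(M_0)\in(1/2,1)$, the bound is still attained for all sufficiently small $\delta$.

The proofs for this section are in Appendix C. Letting $m$ grow shows that the constant $\kappa_\infty=1$ is also optimal. Two visits already give $1/\sqrt3$, or 58%, of the unrestricted bound. The last statement shows that high baseline accuracy does not improve the constant.

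Proposition 3 clarifies the *counterfactual baseline sufficiency* condition of Dean et al. For an inert treatment, this condition is $Y\perp X^T\mid X^0$, which under Assumption 1 means $M_T=M_0$. Identification at a fixed time does not need it. If it fails, however, the schedule that visits at time $0$, and again at $T$ only when $M_T>M_0$, has positive bias. It is therefore exactly the condition under which the latest visit is safe for every schedule. Their check of this condition estimates $\delta$, and (6) gives the cost of satisfying it only approximately.

To obtain inference, we invert (6). Given an upper bound $\bar\delta>0$ on the gain, put $\lambda=2\kappa_m\bar\delta$ and
$$w_\pm(s)=\frac{s+\lambda/2\pm\sqrt{\lambda s(1-s)+\lambda^2/4}}{1+\lambda}.$$
These have the form of Wilson's (1927) limits for a proportion.

**Proposition 4.** Suppose Assumptions 1–2 hold.

(i) Suppose there are at most $m$ visits and $\delta\le\bar\delta$. Let $\hat\sigma_\pm^2$ be the sample variances of $w_\pm'(\bar S^{post})S_i^{post}-S_i^{pre}$, and suppose their limits are positive. With $z_{1-\alpha/2}$ the standard normal quantile,
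$$\Big[w_-(\bar S^{post})-\bar S^{pre}-z_{1-\alpha/2}\frac{\hat\sigma_-}{\sqrt n},\ \ w_+(\bar S^{post})-\bar S^{pre}+z_{1-\alpha/2}\frac{\hat\sigma_+}{\sqrt n}\Big]$$
covers the ATT with asymptotic probability at least $1-\alpha$.

(ii) With no restriction on $\delta$ or $m$, the incidences $\pi\in(0,1)$ compatible with an after law $F$ are exactly those satisfying
$$\sup_y\,y\{1-F(y)\}\ \le\ \pi\ \le\ 1-\sup_y\,(1-y)F(y).$$

When testing whether a treatment is inert, $\bar\delta$ can come from comparable untreated patients. For an active treatment it concerns treated trajectories and serves as a sensitivity parameter.

## 5 Heterogeneous Changes

Paired data also show how the after score varies with the before score. Timing can imitate heterogeneous effects, and we can again say which ones.

**Proposition 5.** Consider a joint law of before and after scores with first marginal $F_0$ and conditional distribution functions $F(\cdot\mid x)$. Define
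$$R_x(z)=\sup_{y\in[0,1]}\{(y-x)_++F(y\mid x)(z-y)\},\qquad \bar R(z)=\int R_x(z)\,dF_0(x).$$
Let $F_0$ and $F_T$ have mean $\pi$. The joint law is that of $(M_0,M_L)$ for some score and visit set satisfying Assumptions 1–2 with $M_T\sim F_T$ if and only if $\bar R\le P_T$ on $[0,1]$. Proposition 2 holds for the joint law with $\bar R$ in place of $R$.

Since $\bar R\ge R$, pairing can only increase the gain needed to explain away the data.

## 6 Numerical Illustrations

### 6.1 A Two-Visit Example

Suppose every patient starts at risk 0.20 and the treatment is inert. At a scheduled visit, 60% have risk 0.10 and 40% have risk 0.35. One sixth of the first group then deteriorate to 0.35 and return. The rest of that group improve to 0.05 and stay home. Every score is correct, and the mean risk is always 0.20. The mean latest score is nevertheless 0.225.

### 6.2 The Scale of the Cardio-Oncology Diagnostic

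Dean et al. report an AUROC difference of 0.013 from adding a later ECG. Table 1 evaluates Proposition 3 at that value.

| Incidence | $m=2$ | $m=3$ | $m=5$ | Bound for any $m$ |
|---|---|---|---|---|
| 10% | 2.79 | 3.42 | 3.95 | 4.84 |
| 20% | 3.72 | 4.56 | 5.27 | 6.45 |
| 30% | 4.27 | 5.22 | 6.03 | 7.39 |

*Table 1: Largest upward bias, in percentage points, at $\delta=0.013$. The entries for finite $m$ are attained.*

These worst cases are not estimates of the bias in their study. The incidences are illustrative. Their figure compares fitted models, averages over horizons, and uses a two-year lag rather than the three-year window.

## 7 Discussion

A surrogate can be valid at every fixed time and still give a biased estimate at the latest visit. Our results complement the surrogate index of Athey et al. (2025) and the framework of Dean et al., both of which take measurement times as given. Inverse-intensity weighting (Lin et al., 2004) can give point estimates when the visit process can be modeled from recorded data. Our bounds apply when visits respond to changes that are never recorded. Appendix A describes the connections with martingale theory.

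Two designs avoid the bias. If every patient has a visit in the window, the first visit is unbiased by optional stopping. If a random sample of treated patients is labeled, the after scores cancel in expectation in the prediction-powered estimator of Dean et al., whatever their timing.

The first remedy does require complete follow-up. Suppose the treatment is inert, a fraction $q$ of patients return, and the others are dropped. Counting baseline as a visit shows that the mean contrast among those retained is $b/q$. Even the first-visit rule is then subject to the two-visit bias, divided by $q$.

We have assumed a binary outcome, a scheduled baseline and a correct model. Model error and failures of surrogacy add biases that our bounds do not cover. For a fixed number of visits we determine every possible mean of the after score, but we leave its full set of possible laws open.

## Appendix A. Connection to Martingale Maxima and Ranking Bounds

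Blackwell and Dubins (1963) and Dubins and Gilat (1978) found the stochastically largest maximum of a martingale with a given terminal law. Kertz and Rösler (1990) described all laws of the maximum when only the terminal law is fixed. Hobson (1998) found the largest maximum when the initial law is fixed as well. His result and its reflection give the edges of (3). Nikeghbali (2005) studies how optional stopping fails at last passage times and other random times.

To our knowledge, the set of all laws at a random time with both marginals fixed has not been described, nor shown to coincide with the set for latest visits. Our construction borrows two ideas. One is the use of tangents to potentials (Chacon and Walsh, 1976). The other is that extreme points of a band of monotone functions touch its edges, as exploited by Yang and Zentefis (2024).

Narasimhan and Agarwal (2013) bound the squared-error regret of a recalibrated score by a multiple of the square root of its AUROC regret. The square-root scale therefore has a precedent for a single prediction. Hill and Kertz (1983) bound the expected maximum of a bounded martingale using its mean alone. Proposition 3 uses their inequality and extends it to every constraint on the AUROC gain. Their bound is the case $\delta=1/2$, where the constraint is vacuous.

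We use the following published results.

- **Strassen (1965).** If two laws on $[0,1]$ have equal means and ordered potentials, a one-step martingale leads from the law with the smaller potential to the other.
- **Hill and Kertz (1983).** A $[0,1]$-valued martingale $Z_1,\dots,Z_m$ with mean $x$ satisfies $\mathbb E\max_jZ_j\le x+\phi_m(x)$, where
$$\phi_m(x)=(m-1)x\big(1-x^{1/(m-1)}\big)\le\phi_\infty(x)=-x\log x.$$
- **Jankov–von Neumann selection** (Kechris, 1995, Theorem 18.1). A continuous map between Polish spaces has a universally measurable right inverse on its image.

## Appendix B. Characterization Proofs

### B.1 Proposition 1: Necessity

Clearly (b) implies (a). Assume (a), and write $L$ for the random time. We show that
$$\mathbb E[(z-M_T)_+\mid M_0]\ \ge\ (y-M_0)_++(z-y)\,\mathbb P(M_L\le y\mid M_0).\tag{7}$$
Taking expectations then gives (c).

Suppose $z\ge y$, and let $\tau$ be the first time that $M\le y$. The event $\{\tau\le T\}$ contains $\{M_L\le y\}$. On this event $M_\tau\le y$, and $\tau=0$ when $M_0\le y$. By optional stopping, the left side of (7) is at least
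$$\mathbb E[(z-M_\tau)1\{\tau\le T\}\mid M_0]\ \ge\ (y-M_0)_++(z-y)\,\mathbb P(\tau\le T\mid M_0).$$
This proves (7) in the first case. For $z<y$, apply the first case to $1-M$ to get
$$\mathbb E[(M_T-z)_+\mid M_0]\ge(M_0-y)_++(y-z)\,\mathbb P(M_L>y\mid M_0).$$
Adding $z-M_0$ to both sides gives (7).

### B.2 Proposition 1: Sufficiency for Finitely Supported $F$

Assume (c), with $F$ supported on $m$ points. We first build a discrete-time martingale in which some steps are marked as visits.

**Reduction to an extreme point.** The laws on these $m$ points that satisfy (1) form a compact convex set, so $F$ is a finite mixture of its extreme points. Choosing among constructions by an independent initial draw preserves $F_0$ and $F_T$. We may therefore assume that $F$ is extreme.

Let its atoms be $y_1<\dots<y_k$, where $k\le m$, with masses $p_i>0$. Put $u_i=p_1+\dots+p_i$ and $u_0=0$.

Taking $z=0$ and $y\uparrow y_1$ in (1) gives $P_0(y_1)=0$, which is automatic if $y_1=0$. Taking $z=1$ and $y=y_k$ gives $P_0(y_k)\le y_k-\pi$, which says $\mathbb E(M_0-y_k)_+=0$. Hence $F_0$ is supported on $[y_1,y_k]$, and $P_0(y_k)=y_k-\pi$.

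**Supporting lines.** Define affine functions with slopes $u_0,\dots,u_k$ by $\ell_0(z)=0$, $\ell_k(z)=z-\pi$, and
$$\ell_i(z)=\max_{y\in\{y_i,y_{i+1}\}}\{P_0(y)+u_i(z-y)\},\qquad 0<i<k.$$
Since $P_0$ is convex and continuous, (1) for $y\in[y_i,y_{i+1})$ is equivalent to $\ell_i\le P_T$.

Suppose this inequality were strict throughout $[0,1]$. It would then survive a small change of $u_i$ in either direction. Such a change moves mass between $y_i$ and $y_{i+1}$ and alters $F$ only on $[y_i,y_{i+1})$, contradicting extremality. So $\ell_i$ touches $P_T$ at some $z_i\in[0,1]$. The lines $\ell_0$ and $\ell_k$ also lie below $P_T$, and touch it at $z_0=0$ and $z_k=1$.

Define $\xi_i$ by
$$\ell_i(z)-\ell_{i-1}(z)=p_i(z-\xi_i).\tag{8}$$
The left side is nonpositive at $z_{i-1}$ and nonnegative at $z_i$. Thus $z_{i-1}\le\xi_i\le z_i$, and so $0\le\xi_1\le\dots\le\xi_k\le1$.

Let $\eta$ place mass $p_i$ at $\xi_i$. Summing (8) shows that $\eta$ has mean $\pi$. If $j$ is the number of indices with $\xi_i\le z$, then the potential of $\eta$ at $z$ is
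$$\sum_ip_i(z-\xi_i)_+=\ell_j(z)\le P_T(z).\tag{9}$$

**The first visit.** Draw $M_0\sim F_0$. If $M_0\in(y_i,y_{i+1})$, move to one of the two endpoints, preserving the mean. Otherwise stay in place. Record a visit.

Let $s_i$ be the slope of the chord of $P_0$ over $[y_i,y_{i+1}]$, with $s_0=0$ and $s_k=1$. The score is now at most $y_i$ with probability $s_i$, so it equals $y_i$ with probability $q_i=s_i-s_{i-1}$.

**Later visits.** Define
$$r_i=(s_i-u_i)_+,\qquad d_i=(u_{i-1}-s_{i-1})_+,\qquad a_i=p_i+r_i+d_i.$$
Note that $r_k=d_1=0$. Terms involving an index outside $1,\dots,k$ are read as zero below. From a visit at $y_i$:

- with probability $r_i/a_i$, move to $y_{i+1}$ and record a visit;
- with probability $d_i/a_i$, move to $y_{i-1}$ and record a visit;
- with probability $p_i/a_i$, move to $\xi_i$ and record no further visits.

The definitions give
$$\ell_i(y_i)=P_0(y_i)+r_i(y_{i+1}-y_i),\qquad \ell_{i-1}(y_i)=P_0(y_i)+d_i(y_i-y_{i-1}).$$
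Subtracting and using (8),
$$r_i(y_{i+1}-y_i)+d_i(y_{i-1}-y_i)+p_i(\xi_i-y_i)=0.$$
Each move is therefore a martingale step.

Because $r_id_{i+1}=0$, each gap between adjacent atoms is crossed by successive visits in only one direction. These moves form an acyclic directed graph, so each $y_i$ is visited at most once. The probabilities $v_i$ of a visit at $y_i$ solve
$$v_i=q_i+v_{i-1}\frac{r_{i-1}}{a_{i-1}}+v_{i+1}\frac{d_{i+1}}{a_{i+1}},$$
and acyclicity makes the solution unique. From $s_i-u_i=r_i-d_{i+1}$ we obtain $a_i=q_i+r_{i-1}+d_{i+1}$. Hence $v_i=a_i$.

The latest visit is thus at $y_i$ with probability $a_i\cdot p_i/a_i=p_i$, as required. After the visits end, the score has law $\eta$. By (9) and Strassen's theorem, one more unmarked step leads to $F_T$.

**Continuous time.** Let $W$ be Brownian motion started from $F_0$ and absorbed at $\{0,1\}$, and allow independent randomization. Every law on $[0,1]$ with mean $x$ is a mixture of laws with mean $x$ on at most two points. Each step above can therefore be realized by running $W$ until it exits a random interval. On arrival, draw the mark from its conditional law given the discrete past and the new position.

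Let $\sigma$ be the time at which the final step ends. Put $M_t=W_{\sigma\wedge(t/(T-t))}$, with $M_T=W_\sigma$, and let $V$ consist of the marked times on this scale. This proves (b) with at most $m$ visits.

### B.3 Proposition 1: Sufficiency for General $F$

**Approximation.** Let $P_0^n$ and $P_T^n$ be the linear interpolants of $P_0$ and $P_T$ on the grid $\{j/n\}$. They are the potentials of laws $F_0^n$ and $F_T^n$ with mean $\pi$, which converge weakly to $F_0$ and $F_T$.

Let $c_j$ be the slope of $P_0^n$ on the cell $[j/n,(j+1)/n)$. On this cell, set
$$F^n=\operatorname{median}\{F(j/n),\ c_j,\ F((j+1)/n)\},$$
and set $F^n(1)=1$. The median lies between $F(j/n)$ and $F((j+1)/n)$. Hence $F^n$ is a finitely supported law, and it converges weakly to $F$.

Let $y$ be an endpoint of the cell and let $z$ be any grid point. The set
$$\{u:\ P_0(y)+u(z-y)\le P_T(z)\}$$
is an interval. It contains $F(y)$ by (1). It contains $c_j$ because $P_0^n$ is convex and $P_0\le P_T$. An interval containing two of three numbers contains their median. Linear interpolation in $y$ and $z$ now shows that $(F_0^n,F^n,F_T^n)$ satisfies (1) for $y<1$. For $y=1$, the condition is $z-\pi\le P_T^n(z)$, which always holds.

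Let $(M^n,V^n)$ be the construction of B.2 for this triple.

**Tightness.** The space $\mathcal K$ of nonempty compact subsets of $[0,T]$ is compact in the Hausdorff metric. The absorption time of $W$ has mean at most $1/4$ from every starting point. So with probability at least $1-1/(4K)$, the path is constant after Brownian time $K$. Before that time, its modulus of continuity is bounded by that of a standard Brownian motion, and the time change is Lipschitz. The laws of $(M^n,V^n)$ are therefore tight in $C([0,T],[0,1])\times\mathcal K$.

The map $(M,V)\mapsto(M_0,M_{\max V},M_T)$ is continuous. Any subsequential limit consequently has the three required marginals.

**The limit is non-anticipating.** For $r\le s$, put
$$D_{r,s}=\min\{\operatorname{dist}(r,V),\ s-r\}.$$
Let $\mathcal G_s$ be generated by $M_r$ and $D_{r,s}$ for $r\le s$. This is a filtration. Let $\mathcal C$ be the set of laws of $(M,V)$ under which $M$ is a $(\mathcal G_s)$-martingale.

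Under Assumption 2, $D_{r,s}$ is $\mathcal F_s$-measurable. Each $(M^n,V^n)$ therefore has its law in $\mathcal C$.

Membership in $\mathcal C$ means that $\mathbb E[(M_t-M_s)\psi]=0$ for all $s<t$ and all bounded continuous functions $\psi$ of finitely many generators of $\mathcal G_s$. These generators are continuous in $(M,V)$. Hence $\mathcal C$ is weakly closed and contains the limit.

Finally, take any law in $\mathcal C$. For $t<T$, let $\mathcal F_t$ be the completed right-continuous version of $\mathcal G_t$, and let $\mathcal F_T$ be generated by $(M,V)$ and the null sets. The bounded continuous process $M$ remains a martingale. For any $s>t$, the set $V$ meets $[a,t]$ exactly when $\inf_{r\in[a,t]}D_{r,s}=0$. So Assumption 2 holds, which proves (b). $\square$

### B.4 Equation (2) and Proposition 2

Let $M_t'$ be an independent copy of $M_t$. By calibration and symmetry,
$$\pi(1-\pi)\{2\,\mathrm{AUROC}(M_t)-1\}=\mathbb E[M_t(1-M_t')\operatorname{sgn}(M_t-M_t')]=\tfrac12\mathbb E|M_t-M_t'|.$$
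The right side equals $\int F_t(1-F_t)$. This standard identity, together with $\int F_t=1-\pi$, gives (2).

Condition (1) says that $R\le P_T$, and $R\ge P_0$ always holds. The potentials $P_0$ and $P_T$ both equal $0$ at $0$ and $1-\pi$ at $1$. The endpoint conditions in Proposition 2 are therefore necessary.

Conversely, $R$ is convex with slopes in $[0,1]$. Under the endpoint conditions, it is the potential of a law on $[0,1]$ with mean $\pi$, whose distribution function equals $R'$ almost everywhere. By Proposition 1, this law is a feasible terminal law and precedes every other feasible one in convex order. Since $|x-x'|$ is convex in each argument, it has the smallest AUROC. Equation (2) gives the formula for $\delta^*$.

For the inequality in (4), take any feasible $F_T$, and let $Q$ and $Q_T$ be the quantile functions of $F$ and $F_T$. By taking left limits and convex combinations, (1) holds with $F(y)$ replaced by any $u\in[F(y-),F(y)]$. At $y=0$, the case $u=0$ is trivial. Thus
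$$P_0(Q(u))-uQ(u)\le P_T(Q_T(u))-uQ_T(u).$$
Integrate over $u$, using
$$\int P_0(Q(u))\,du=\int F_0(1-F),\qquad \int uQ(u)\,du=\tfrac12\int(1-F^2),$$
and the corresponding identities for $F_T$. Since $\int F_0=\int F_T$, the result is $\int(F-F_0)^2\le\int(F_0^2-F_T^2)$. $\square$

### B.5 Proposition 5

For necessity, take the supremum of (7) over rational $y\in[0,1]$, which suffices by right-continuity. Then take expectations.

For sufficiency, note that $R_x(z)\ge(z-x)_+$. The inequality $\bar R\le P_T$ at $z=0$ and $z=1$ therefore forces $R_x(0)=0$ and $R_x(1)=1-x$ for $F_0$-almost every $x$. So $R_x$ is the potential of a law on $[0,1]$ with mean $x$.

The construction in B.2–B.3 gives a law in $\mathcal C$ that starts at $x$, has after law $F(\cdot\mid x)$, and has terminal potential $R_x$. When $x\in\{0,1\}$, this is the constant process. The map from $\mathcal C$ to the three marginals is continuous, so the selection theorem lets us choose these laws measurably in $x$.

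Their mixture over $F_0$ lies in $\mathcal C$, has the required joint law, and has terminal potential $\bar R$. Compress it to $[0,T/2]$ and append a Strassen step to $F_T$ with no visits. The argument of B.4 then applies with $\bar R$ in place of $R$. $\square$

## Appendix C. Bias and Inference Proofs

### C.1 Proposition 3

Direct calculation gives $g_m=\phi_m'$, $\int g_m=0$ and $\int g_m^2=\kappa_m$.

**Upper bound.** For finite $m$, let $\tau_1\le\dots\le\tau_m$ be the visit times, with missing visits replaced by $T$. By Assumption 2, these are stopping times. Using regular conditional laws, define
$$G_\tau(z)=\mathbb P(M_T>z\mid\mathcal F_\tau),\qquad \pi_z=\mathbb P(M_T>z),\qquad h_z(x)=\mathbb P(G_0(z)>x).$$
Since $M_\tau=\int G_\tau(z)\,dz$,
$$M_L\le\max_jM_{\tau_j}\le\int\max_jG_{\tau_j}(z)\,dz.$$
For each $z$, the sequence $G_{\tau_j}(z)$ is a $[0,1]$-valued martingale. The Hill–Kertz inequality, applied conditionally on $\mathcal F_0$, gives
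$$\mathbb E\max_jG_{\tau_j}(z)\le\pi_z+\mathbb E\phi_m(G_0(z))=\pi_z+\int g_mh_z.$$
Put $h(x)=\int h_z(x)\,dz$. Then $0\le h\le1$, $\int h=\pi$, and $b\le\int g_mh$. For $m=\infty$, apply the same argument with $\phi_\infty$ to finite deterministic grids increasing to a dense set that contains $T$. This bounds $\mathbb E\sup_tM_t$ and gives the same conclusion.

It remains to check the last constraint in (5). Let primes denote an independent copy. For each $z$,
$$\int(h_z-\pi_z)^2=\pi_z(1-\pi_z)-\int h_z(1-h_z)=\pi_z(1-\pi_z)-\tfrac12\mathbb E|G_0(z)-G_0'(z)|.$$
Jensen's inequality, the triangle inequality and (2) now give
$$\int(h-\pi)^2\le\iint(h_z(x)-\pi_z)^2\,dx\,dz\le\int F_T(1-F_T)-\tfrac12\mathbb E|M_0-M_0'|\le\gamma.$$
Hence $b\le B_m(\pi,\delta)$.

**Attainment.** The feasible set in (5) is nonempty and weakly compact in $L^2$, so a maximizer $h$ exists. Since $g_m$ is decreasing, we may replace $h$ by its decreasing rearrangement. It then agrees almost everywhere with the survival function of a law on $[0,1]$ with mean $\pi$.

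Start Brownian motion from this law, run it until absorption at $\{0,1\}$, and change time as in B.2. By (2), the resulting score has gain $\int(h-\pi)^2/\{2\pi(1-\pi)\}\le\delta$.

Given $M_0=x\in(0,1)$ and finite $m$, record a visit when the score first reaches each of the levels
$$x_j=x^{1-j/(m-1)},\qquad j=0,\dots,m-1.$$
Level $x_j$ is reached with probability $x/x_j$. Therefore
$$\mathbb E[M_L\mid M_0=x]-x=\sum_{j=1}^{m-1}(x_j-x_{j-1})\frac{x}{x_j}=\phi_m(x).$$
For $m=\infty$, record a visit whenever the score equals its running maximum. The conditional bias is then $\int_x^1(x/y)\,dy=\phi_\infty(x)$. For $x\in\{0,1\}$, use a single visit. In every case,
$$b=\mathbb E\phi_m(M_0)=\int g_mh=B_m(\pi,\delta).$$
Mixing with the schedule $V=\{0\}$ gives every smaller nonnegative bias. Replacing $Y$ by $1-Y$ gives the negative half of the interval.

**The closed form.** By Cauchy–Schwarz,
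$$\int g_mh=\int g_m(h-\pi)\le\sqrt{\kappa_m\gamma},$$
which proves (6). Equality holds for $h=\pi+\sqrt{\gamma/\kappa_m}\,g_m$. Since $-1\le g_m\le m-1$, this function is feasible under the stated condition.

**Prescribed baseline AUROC.** Let $N$ be the score constructed above from $h=(1+g_m)/m$, together with its visits. Its bias is $\kappa_m/m$, and its value of the right side of (2) is $\kappa_m/m^2$.

Let a fraction $\varepsilon$ of patients follow $\pi N_t$, and let another fraction $\varepsilon$ follow $\pi+(1-\pi)N_t$. Both groups use the visits of $N$. Give the remaining patients one visit and a constant score in $\{0,\pi,1\}$. The total bias is $\varepsilon\kappa_m/m$.

Two patients' scores can cross only if both belong to the same moving group. For every other pair, the absolute difference of their scores is a martingale and contributes nothing to (2). Hence $\gamma=\varepsilon^2\kappa_m/m^2$, and equality holds in (6).

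Give the constant score $\pi$ mass $\theta\in(0,1)$. Choose the masses of the constant scores $0$ and $1$ so that the total mass is $1$ and the mean is $\pi$. As $\varepsilon\to0$, these two masses tend to $(1-\theta)(1-\pi)$ and $(1-\theta)\pi$, and the baseline AUROC tends to $1-\theta^2/2$. The convergence is uniform for $\theta$ in compact subsets of $(0,1)$. By the intermediate value theorem, any prescribed value in $(1/2,1)$ can be matched for all sufficiently small $\varepsilon$. $\square$

### C.2 Proposition 4

(i) Put $s=\mathbb ES^{post}$. By (6), $(s-\pi)^2\le\lambda\pi(1-\pi)$, which is equivalent to $w_-(s)\le\pi\le w_+(s)$. The ATT equals $\pi-\mathbb ES^{pre}$, so it lies between the two population endpoints $w_\pm(s)-\mathbb ES^{pre}$.

The functions $w_\pm$ are smooth on $[0,1]$ because $\lambda>0$. By the central limit theorem and the delta method, the estimated endpoints are asymptotically normal, with asymptotic variances consistently estimated by $\hat\sigma_\pm^2$. Each one-sided limit misses its population endpoint with probability tending to $\alpha/2$. A union bound gives the claimed coverage.

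(ii) Laws on $[0,1]$ with mean $\pi$ satisfy $P_0(y)\ge(y-\pi)_+$ and $P_T(z)\le(1-\pi)z$. Equality holds for the point mass at $\pi$ and the Bernoulli law, respectively. By Proposition 1, $\pi$ is therefore compatible with $F$ exactly when
$$(y-\pi)_++F(y)(z-y)\le(1-\pi)z\qquad\text{for all }y,z\in[0,1].$$
Both sides are affine in $z$, so it suffices to check $z=0$ and $z=1$. These two cases are equivalent to $y\{1-F(y)\}\le\pi$ and $(1-y)F(y)\le1-\pi$ for all $y$. $\square$
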